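# Which Theories Can Be Specialized? Abductive EBL without Enumerating Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen's incremental abductive explanation-based learner (IA-EBL) specializes an overgeneral Horn theory with a number of mistakes linear in the size of the target. However, it must list every explanation of every example. This article determines, up to quasi-polynomial time, which function-free theories can be specialized when such a list is out of reach. The answer depends on one quantity, the VC dimension of single explanations. A variant of IA-EBL keeps the linear mistake bound on every theory, and runs in quasi-polynomial time whenever this dimension is polylogarithmic. *Each* remaining theory is hard: unconditionally for statistical-query learners, under a worst-case assumption for learners that output short logical theories, and under a one-wayness assumption for arbitrary learners. Finally, the boundary between the two cases is shown to be undecidable.

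**Keywords.** explanation-based learning, theory specialization, mistake bounds, Datalog, VC dimension

## 1. Introduction

Cohen (1992, 1994) described two algorithms that use examples to cut an overgeneral Horn theory down to a correct one: the batch learner A-EBL and the incremental learner IA-EBL. The number of examples or mistakes they need depends on the size of the target, and not on how large the examples are or how many explanations they have.

Both algorithms begin by generating all explanations of an example, and there may be exponentially or infinitely many. Cohen (1994, section 2.2) identified this limitation, observed that it is difficult to remove by syntactic restrictions, and left it to the user to design a suitable theory. It is known that *some* theories are hard to specialize by any method. That does not tell us whether a given theory is hard, or is only badly served by enumeration.

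This article answers the question for every function-free theory, up to quasi-polynomial time. We describe an algorithm called MIA-EBL (merging IA-EBL), which treats explanations as identical until the examples distinguish them. We then show, under a cryptographic assumption, that MIA-EBL is universal. If any algorithm, batch or incremental and with any form of hypothesis, specializes a theory from polynomially many examples in quasi-polynomial time, then MIA-EBL does so incrementally with linearly many mistakes. For statistical-query learners the same classification holds without any assumption. We also prove that no syntactic restriction can capture the easy theories.

## 2. Background

### 2.1. *Description of IA-EBL*

In *theory specialization*, the learner has an initial theory $T_0$ and sees conclusions labeled correct or incorrect. Explanation-based generalization turns each proof in $T_0$ into a *rule*, by unfolding the clauses used in the proof. The target is a finite set of such rules.

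IA-EBL is a form of WINNOW1 (Littlestone, 1988) with one feature per rule. The initial weight of a rule decreases exponentially with its size, so the total weight is bounded. An instance is predicted positive if the rules covering it weigh at least $1/2$. Their weights are doubled after a false negative (a *promotion*) and set to zero after a false positive (an *elimination*). On a target of size $n$, at most $3n\log(|T_0|+1)+2$ mistakes are made. Logarithms are to base 2.

### 2.2. *Discussion of IA-EBL*

The number of explanations is a poor guide to the difficulty of learning. Consider this theory, in which a, b and end are operational.

```
p(X,G) ← a(X,Y) ∧ p(Y,G).
p(X,G) ← b(X,Y) ∧ a(X,G) ∧ p(Y,G).
p(X,G) ← end(X) ∧ a(G,G) ∧ b(G,G) ∧ end(G).
```

There is one rule $R_w$ for each word $w\in\{\mathsf a,\mathsf b\}^*$. Let $w$ precede $w'$ lexicographically, both of length $t$. The body of $R_w$ maps into that of $R_{w'}$: follow the common prefix, then move to $G$ and stay there. There is no map in the other direction, since a $\mathsf b$-edge is missing at the first difference. Thus one instance with $t+2$ objects, the body of $R_{\mathsf b\cdots\mathsf b}$, has at least $2^t$ inequivalent explanations. Even so, we will see that this theory can be specialized in polynomial time. If the literal a(X,G) is deleted, it falls on the hard side of our classification.

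## 3. A formal model of theory specialization

A *theory* $T_0$ is a finite set of definite Horn clauses without function symbols or constants. Arbitrary recursion is allowed. Predicates occurring in heads are *defined*, and the others are *operational*. The theory is fixed, and hidden constants may depend on it.

A *database* $D$ has a finite nonempty domain and a relation for each operational predicate. An *instance* is a pair $x=(D,p(\bar u))$, where $p$ is any defined predicate and $\bar u$ is a tuple from the domain. Its *size* is the size of the domain.

The *product* $D\times D'$ has pairs as its elements, and a fact holds in it when it holds in both coordinates. Instances with the same predicate are multiplied in the same way. Databases may be drawn from any class closed under products. Examples are the class of all databases, which is the default, and any class defined by Horn integrity constraints such as functional dependencies.

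A *rule* for $p$ is a finite tree. Its root is a clause with head predicate $p$, and it has one subtree for each defined literal of the body, which is a rule for that literal's predicate. Its *size* is its number of nodes. Unfolding the tree gives one clause with an operational body. The rule $R$ *covers* $(D,p(\bar u))$ if some substitution maps the head of this clause to $p(\bar u)$ and its body into $D$. We write $R(D)$ for the set of such $\bar u$. A *target* is a finite set of rules, its size is the sum of their sizes, and it labels an instance 1 if one of them covers it.

A rule is determined by its clauses in preorder, so there are at most $|T_0|^j$ rules of size $j$. Put $\beta=\lceil\log(2|T_0|)\rceil$. Then

$$\sum_{size(R)=j}2^{-\beta j}\le 2^{-j}.\tag{1}$$

**Definition.** The *explanation dimension* $d(n)$ of $T_0$ is the largest cardinality of a set $X$ of instances of size at most $n$ such that, for each $X'\subseteq X$, some single rule of size at most $n$ covers the members of $X'$ and no other member of $X$.

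For example, delete a(X,G) from the theory of section 2.2. Let $x_i$ contain a path of $t$ steps ending in an end vertex, with an $\mathsf a$-edge at every step and a $\mathsf b$-edge at every step but the $i$th, together with a separate vertex $G$ carrying its three facts. For $|w|=t$, the rule $R_w$ covers $x_i$ exactly when $w_i=\mathsf a$. Hence $d(n)\ge n-2$.

We consider four kinds of learners. Below, $n$ bounds the size of the target, $N$ bounds the sizes of the instances, and $\mathrm{qp}(s)$ stands for $2^{(\log 2s)^{O(1)}}$. A learner is *feasible* if it meets the stated bounds.

1. An *incremental learner* predicts the label of each instance of an arbitrary sequence before seeing that label. It makes $\mathrm{poly}(n)$ mistakes and spends time $\mathrm{qp}(nN)$ per instance.
2. A *predictor* receives $n$, $\epsilon$ and $\mathrm{poly}(n/\epsilon)$ labeled examples from an arbitrary distribution. It then labels a fresh instance with overall error probability at most $\epsilon$, in time $\mathrm{qp}(nN/\epsilon)$.
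3. An *Occam learner*, such as A-EBL, receives $n$ and $m$ labeled examples. In time $\mathrm{qp}(nNm)$ it returns a consistent set of rules of total size $\mathrm{poly}(n)\,m^\alpha$, for a constant $\alpha<1$.
4. A *statistical learner* (Kearns, 1998) receives $n$, $\epsilon$ and unlabeled instances. It may ask for the expectations of $\mathrm{qp}(nN/\epsilon)$ functions from labeled examples to $[-1,1]$, each to within a tolerance $1/\mathrm{poly}(n/\epsilon)$. With probability at least $1/2$ it returns a hypothesis with error at most $\epsilon$.

As in Cohen's model, time may grow with $N$, but the number of mistakes or examples may not.¹

## 4. A version of IA-EBL that merges explanations

The *profile* of a rule $R$ over databases $D_1,\dots,D_m$ consists of its head predicate and the relations $R(D_1),\dots,R(D_m)$. Let $\pi(L,m,N)$ be the largest number of distinct profiles that rules of size at most $L$ have over $m$ databases of size at most $N$.

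The profile of a rule is determined by its root clause and the profiles of its subtrees. To compute it, try every assignment to the variables of the root clause in each database, looking up the defined literals in the subtrees' relations. Rules can therefore be counted by profile without being constructed.

Table 1 shows the resulting algorithm. It stores only the examples on which it erred. The limit on rule size grows by one with each promotion, so the algorithm need not know $n$ or $d$.

*Table 1.* The MIA-EBL learning algorithm.

> $S^+$ and $S^-$ are lists of instances, initially empty. Let $pos(R)$ be the number of entries of $S^+$ covered by $R$. Define $weight(R)=0$ if $R$ covers an entry of $S^-$, and $weight(R)=2^{\,pos(R)-\beta\, size(R)}$ otherwise.
>
> **Predict**($x$):
>
> 1. Set $L=|S^+|+1$. Take profiles over the databases of $S^+$, $S^-$ and $x$.
> 2. For $j=1,\dots,L$, tabulate the nonzero counts $c_j(A)$ of rules with size $j$ and profile $A$. To do so, take each clause, say with $s$ defined literals, and each choice of tabulated pairs $(j_1,A_1),\dots,(j_s,A_s)$ with matching predicates and $\sum j_i=j-1$. Add $\prod c_{j_i}(A_i)$ to the count of the resulting profile.
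> 3. From the counts, compute the total weight of the rules of size at most $L$ that cover $x$. Predict 1 if it is at least $1/2$, and 0 otherwise.
>
> **Update:** Append $x$ to $S^+$ after a false negative, and to $S^-$ after a false positive.

## 5. Results

### 5.1. *The classification*

Two of the lower bounds use complexity assumptions. The first is a weak, nonuniform form of the exponential time hypothesis.

**Assumption 1.** *For some $\eta>0$ and all large $s$, satisfiability of formulas of length $s$ has no circuits of size $2^{s^\eta}$.*

The second concerns Goldreich's (2000) candidate one-way function.

**Assumption 2.** *For every $c$ there is an integer $a\ge2$ such that, for all large $k$, some predicate $\varphi(y)=y_1\oplus\varphi'(y_2,\dots,y_k)$ has the following property. Let $\ell=k^a$ and let $z\in\{0,1\}^\ell$ be uniform. Draw $2^{ck}$ independent uniform tuples $(i_1,\dots,i_k)$ of distinct indices. Given these tuples and the values $\varphi(z_{i_1},\dots,z_{i_k})$, no circuit of size $2^{k^c}$ outputs $z$ with probability at least $1/4$.*

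Applebaum and Raykov (2016) study assumptions of this kind with growing $k$. The usual candidate for $\varphi$ is the XOR-majority predicate (Applebaum & Lovett, 2016). The version here reveals only $\ell^{o(k)}$ values, and asks for security $2^{\ell^{c/a}}$, where $a$ may be arbitrarily larger than $c$.

The main result of this article is the following.

**Theorem 1.** *Let $T_0$ be any theory, over any class of databases closed under products.*

1. *If $d(n)\le(\log n)^{O(1)}$, then $T_0$ has feasible learners of all four kinds. In particular, MIA-EBL is feasible, with mistake bound $3\beta n+2$.*
2. *Otherwise, $T_0$ has no feasible statistical learner. Under assumption 1 it has no feasible Occam learner. Under assumption 2 it has no feasible predictor and no feasible incremental learner.*

Part 1 is proved in section 5.2, and part 2 in section 5.3.

### 5.2. *Upper bounds*

**Theorem 2.** *On any theory and any target of size at most $n$, MIA-EBL makes at most $3\beta n+2$ mistakes. Its time per instance is polynomial in $n$, $N$ and $\pi(\beta n+1,\,3\beta n+3,\,N)$. Moreover,*

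$$\pi(L,m,N)\le(2mN)^{O(1+d(\max(L,N)))}.\tag{2}$$

**Proof.** The mistake bound follows the arguments of Littlestone and Cohen, with a correction for the ignored rules. Let $P$ and $E$ be the numbers of promotions and eliminations so far. By (1), the rules of size greater than $L=P+1$ have total weight at most

$$2^P\sum_{j>P+1}2^{-j}=\tfrac12 .$$

So when $x$ causes a promotion, *all* the rules covering $x$ together weigh less than 1.

A target rule $R$ never has weight zero, and its weight is doubled only while it is below 1. Hence $pos(R)\le\beta\,size(R)$ at all times. Each promotion increases $pos(R)$ for some target rule, so $P\le\beta n$.

The total weight of all rules starts at no more than 1. It rises by less than 1 in a promotion and falls by at least $1/2$ in an elimination. Thus $E\le2P+2$, and $P+E\le3\beta n+2$.

It follows that $L\le\beta n+1$, and that at most $3\beta n+3$ databases are ever in use. Step 2 examines at most $(L\pi)^s$ choices for each size and clause, where $s$ is a constant. Each choice takes polynomial time, since clauses have a bounded number of variables and the counts have $O(L)$ bits. Size and profile determine both the weight of a rule and whether it covers $x$, so step 3 can be carried out from the counts.

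Finally, let $X$ be the set of all instances over the $m$ databases, so that $|X|\le m(2N)^{O(1)}$. A profile is determined by a predicate and the subset of $X$ covered. Sauer's (1972) lemma says that a family of subsets of $X$ with VC dimension at most $d$ has at most $(|X|+1)^d$ members. This gives (2). ■

The bound in terms of $\pi$ can be much better than (2). If every instance is covered by polynomially many rules, as Cohen assumes, then $\pi$ is polynomial. In the theory of section 2.2, rules of equal size are totally ordered by generality, so $\pi\le L(mN^2+1)$. In both cases MIA-EBL runs in polynomial time.

**Proof of theorem 1, part 1.** Theorem 2 gives the incremental learner.

Any incremental learner with mistake bound $M$ gives a predictor. Put $m=\lceil M/\epsilon\rceil$, train on a number of examples chosen uniformly from $\{0,\dots,m-1\}$, and predict. The error probability is at most $M/m$.

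For the Occam learner, run step 2 with $L=n$ over the sample, keeping one smallest rule for each profile. Discard those that cover a negative example. The representatives of the target rules survive and cover all the positive examples. Greedy set cover therefore finds a consistent set of total size at most $n^2(1+\ln m)$.

For the statistical learner, use tolerance $\tau=\epsilon^2/(40n)$. There are at most $2^{\beta n}$ rules of size at most $n$. So with probability at least $1/2$, a sample of $O(n/\tau)$ unlabeled instances separates every two of them that disagree with probability greater than $\tau$. Compute representatives over this sample. Ask for the probability that each covers a negative example, and keep it if the answer is at most $2\tau$. The representatives of the target rules are kept.

Now repeatedly add a kept rule whose reported probability of covering a still uncovered positive example is at least $\epsilon/(4n)$. Each true gain is at least $\epsilon/(5n)$, so at most $5n/\epsilon$ rules are added. When no rule qualifies, the error is at most

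$$\frac{5n}{\epsilon}\cdot3\tau+n\Big(\frac{\epsilon}{4n}+2\tau\Big)<\epsilon .$$

By (2), the time and the number of queries are quasi-polynomial. ■

### 5.3. *Lower bounds*

A large VC dimension does not by itself make a learning problem hard. It does so here because Horn rules respect products. Throughout this section, $n\ge3$, $k=\lceil\log n\rceil$ and $[\ell]=\{1,\dots,\ell\}$.

**Lemma 1.** *Suppose $d(n)\ge k\ell$. There are instances $x_{j,i}$, for $j\in[k]$ and $i\in[\ell]$, of size at most $n$ and with a common predicate, such that the following holds. For a rule $R$, let $A_j(R)=\{i: R\text{ covers }x_{j,i}\}$. For $I=(i_1,\dots,i_k)$, let $x_I=x_{1,i_1}\times\dots\times x_{k,i_k}$, an instance of size at most $2^{k^2}$.*

1. *A rule covers a product exactly when it covers every factor. In particular, $R$ covers $x_I$ exactly when $I\in A_1(R)\times\dots\times A_k(R)$.*
2. *Every sequence $A_1,\dots,A_k\subseteq[\ell]$ arises from a rule of size at most $n$.*
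3. *For every $\varphi:\{0,1\}^k\to\{0,1\}$ and $z^1,\dots,z^k\in\{0,1\}^\ell$, some target of size at most $4^k$ gives each $x_I$ the label $\varphi(z^1_{i_1},\dots,z^k_{i_k})$.*

**Proof.** Take $k\ell$ members of a set witnessing $d(n)$. One rule covers them all, so they share a predicate. Claim 2 is the definition of $d(n)$.

A substitution into a product is a tuple of substitutions into the factors, and it satisfies an atom exactly when each of them does. This proves claim 1.

For claim 3, take for each $y\in\varphi^{-1}(1)$ a rule with $A_j=\{i:z^j_i=y_j\}$. It covers $x_I$ exactly when $(z^1_{i_1},\dots,z^k_{i_k})=y$. The total size is at most $2^kn\le4^k$. ■

On these problems, a feasible predictor has $2^{O(k)}$ examples and time $2^{k^{O(1)}}$. The constants here do not depend on $\ell$. On the other hand, if $d$ is not polylogarithmic, then

$$\text{for every }a,\quad d(n)\ge k^{a+1}\text{ for infinitely many }n.\tag{3}$$

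We can therefore hide a secret whose length is an arbitrarily large power of $k$, without giving the learner more resources.

#### 5.3.1. *Statistical learners*

**Theorem 3.** *Let $c\ge1$ and $d(n)\ge4^{c+2}k$. Suppose a statistical learner with tolerance at least $2^{-ck}$ attains error $1/4$ for all targets of size at most $4^k$ and all distributions on instances of size at most $2^{k^2}$. Then its number $Q$ of queries satisfies*

$$2(Q+1)\ge2^{\,d(n)/4^{c+2}}.$$

**Proof.** We use the method of Feldman et al. (2018). Put $\ell=\lfloor d(n)/k\rfloor$, $\tau=2^{-ck}$ and $q=\ell/4^{c+1}\ge2$. Write bits and labels as $\pm1$, and draw $x_I$ with $I$ uniform in $[\ell]^k$. By lemma 1, for every $z\in\{\pm1\}^{k\ell}$ some target gives $x_I$ the label $f_z(I)=\prod_jz^j_{i_j}$.

For $g:[\ell]^k\to[-1,1]$, let $F(z)=\mathbb E_I[g(I)f_z(I)]$. This is a multilinear polynomial of degree at most $k$. Distinct tuples $I$ give distinct monomials, so $\|F\|_2\le\ell^{-k/2}$ for uniform $z$. The hypercontractive inequality (O'Donnell, 2014, theorem 9.21) states that $\|F\|_q\le(q-1)^{k/2}\|F\|_2$. Hence $\|F\|_q\le(q/\ell)^{k/2}=\tau2^{-k}$, and Markov's inequality gives

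$$\Pr_z\big[|F(z)|>\tau\big]\le2^{-kq}\le2^{-d(n)/4^{c+2}}.\tag{4}$$

Every query has the form $g_0(I)+y\,g(I)$, where $y$ is the label and $|g|\le1$. Let the oracle answer $\mathbb E[g_0]$ whenever that answer is legal. Fix the learner's coins and unlabeled instances, which are independent of $z$. The run in which all answers are of this form determines at most $Q$ queries and a hypothesis $h$, none depending on $z$.

Apply (4) to each of them. Except with probability $(Q+1)2^{-d(n)/4^{c+2}}$, this run is the actual one, and $h$ has error at least $(1-\tau)/2>1/4$. The learner succeeds with probability at least $1/2$, so the bound follows. ■

A feasible statistical learner meets the hypothesis on tolerance for some $c$, with $Q\le2^{k^{O(1)}}$. Hence $d(n)\le k^{O(1)}$, as theorem 1 claims. If it makes only polynomially many queries, then $Q\le2^{O(k^2)}$, and so $d(n)=O(\log^2n)$.

#### 5.3.2. *Occam learners*

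**Theorem 4.** *Under assumption 1, a theory satisfying (3) has no feasible Occam learner.*

**Proof.** We adapt the coloring argument of Alekhnovich et al. (2008). For every $\delta>0$, it is NP-hard to distinguish $\ell$-vertex graphs with chromatic number $\chi\le\ell^\delta$ from those with $\chi\ge\ell^{1-\delta}$ (Feige & Kilian, 1998; Zuckerman, 2007). Suppose the learner's output has size at most $(n')^cm^\alpha$ when its size parameter is $n'\ge2$. Put $\delta=(1-\alpha)/(c+3)$.

Take a graph on $[\ell]$, where $k\ell\le d(n)$, $\ell\le2^k$ and $k\ge1/\delta$. Label every $x_I$ positive. Label $x_I\times x_{j,i'}$ negative whenever $i'$ is adjacent to $i_j$. There are $m\le2k\ell^{k+1}$ examples.

By lemma 1, a rule with some empty $A_j$ covers no example. Any other rule avoids the negative examples exactly when all its sets $A_j$ are independent. We draw two conclusions.

First, if $\chi\le\ell^\delta$, then one rule for each sequence of $k$ color classes gives a consistent target of size at most $n'=\lfloor(2\ell^\delta)^k\rfloor$.

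Second, suppose some set of $h$ rules is consistent. For any vertex set $U$, one of the rules covers at least $|U|^k/h$ tuples of $U^k$. So some independent set contains at least $|U|/h^{1/k}$ vertices of $U$. Removing such sets repeatedly shows that $\chi\le1+h^{1/k}\ln\ell$. If $h\le(n')^cm^\alpha$, then

$$h^{1/k}\le2^{c+1}\ell^{\,c\delta+\alpha+1/k}\le2^{c+1}\ell^{1-2\delta},$$

and so $\chi<\ell^{1-\delta}$ once $\ell$ exceeds a constant.

Thus we can distinguish the two kinds of graphs as follows. Run the learner with parameter $n'$ for its allotted time, and accept if it returns a consistent set of the promised size. Consistency is checked by computing profiles, and graphs of constant size are handled directly. With the $x_{j,i}$ wired in, this gives a circuit of size $2^{k^{c'}}$, where $c'$ depends only on the learner and $T_0$.

The NP-hardness reduction maps formulas of length $s$ to graphs with at most $s^b$ vertices, for some integer $b$. Take $s=k^a$ with an integer $a>c'/\eta$. By (3), we have $ks^b\le d(n)$ for infinitely many $k$, and $s^b\le2^k$ once $k$ is large. For these $k$, satisfiability has circuits of size $\mathrm{poly}(s)2^{k^{c'}}<2^{s^\eta}$, contrary to assumption 1. ■

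#### 5.3.3. *Arbitrary learners*

**Theorem 5.** *Under assumption 2, a theory satisfying (3) has no feasible predictor, and hence no feasible incremental learner.*

**Proof.** Run the predictor with size parameter $4^k$ and $\epsilon=2^{-k}$, on instances of size at most $2^{k^2}$. There is a constant $c$ such that, for all large $k$, it uses at most $2^{ck}$ examples, and a circuit of size $2^{k^{c-1}}$ can form the products and run it $2^k$ times. This constant does not depend on $\ell$, provided $2\ell\le2^k$.

Let $a$ be given by assumption 2 for this $c$, and put $\ell=k^a$. By (3), lemma 1 applies for infinitely many $k$. Fix such a $k$ and the corresponding predicate $\varphi$.

We are given random tuples $I$ with the values $\varphi(z_{i_1},\dots,z_{i_k})$. Replace each $I$ by $x_I$. By lemma 1 with $z^1=\dots=z^k=z$, this is a random sample labeled by a target of size at most $4^k$.

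For each $i\in\{2,\dots,\ell\}$, choose distinct $i_2,\dots,i_k$ uniformly from $[\ell]\setminus\{1,i\}$. Ask the predictor for the labels of the instances indexed by $(1,i_2,\dots,i_k)$ and $(i,i_2,\dots,i_k)$. If both answers are right, their exclusive-or is $z_1\oplus z_i$.

Each of these tuples is independent of the sample. Its probability of taking any given value is at most

$$\frac{\ell(\ell-1)}{\ell-k}\le2\ell$$

times the probability of that value under the training distribution. So each answer is wrong with probability at most $2\ell\epsilon$, and all are right with probability at least $1-4\ell^22^{-k}$.

Guessing $z_1$, we recover $z$ with probability $1/2-o(1)$. Fixing the best choice of coins gives a circuit of size at most $2^{k^c}$, contrary to assumption 2. ■

This completes the proof of theorem 1.

### 5.4. *Locating the boundary*

One might hope to recognize the easy theories by inspection. One might also hope that every fixed theory is either polynomially easy or very hard. The next theorem rules out the first possibility, and the second for statistical learners. All databases are allowed here.

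**Theorem 6.**

1. *No recursively enumerable set of theories contains every theory on which MIA-EBL runs in polynomial time and no theory with $d(n)=\Omega(n)$.*
2. *For every integer $a\ge3$, some theory has $d(n)=\Theta((\log n/\log\log n)^a)$. It has feasible learners, but no statistical learner making polynomially many queries.*

**Proof.** We encode systems of polynomial equations in positive integer unknowns. A *form* is a nonzero affine function of the unknowns with nonnegative integer coefficients. Let $\langle u,v\rangle$ denote the set of nonnegative integer combinations of $u$ and $v$. The following lemma will be needed.

**Lemma 2.** *Every system can be effectively rewritten as a conjunction of conditions $\lambda\mid\mu$ and $\mu\notin\langle\lambda,\lambda+1\rangle$, where $\lambda$ and $\mu$ are forms. Each added unknown is forced to equal a polynomial in the original ones.*

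**Proof.** Move negative terms across each equation, add 1 to both sides, and give every product a name. By the identity

$$2uv+u(u+1)+v(v+1)=(u+v)(u+v+1),$$

we need only equations $\lambda=\mu$ and $u+1=\lambda(\lambda+1)$. The first says that $\lambda\mid\mu$ and $\mu\mid\lambda$. The second is equivalent to

$$\lambda\mid u+1,\qquad\lambda+1\mid u+1,\qquad u\notin\langle\lambda+1,\lambda+2\rangle .$$

Indeed, the divisibilities force $u\ge\lambda^2+\lambda-1$. By Sylvester's formula, $\lambda^2+\lambda-1$ is the largest integer outside $\langle\lambda+1,\lambda+2\rangle$. ■

Let the rewritten system have unknowns $y_1,\dots,y_r$ and conditions $1,\dots,s$, with forms $\lambda_j,\mu_j$. Let $f(n)$ be the largest value of $y_1$ in a solution with all entries at most $n$, or 0 if there is none. We build a theory with two properties:

- **(i)** It has at most $n^{O(1)}2^{f(n)}$ inequivalent rules of size at most $n$.
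- **(ii)** For some constant $C$, $d(Cn)\ge f(n)-1$.

*The rules.* The operational predicates are binary $\mathsf a,\mathsf b,\mathsf e_0,\dots,\mathsf e_s$ and unary marks $\mathsf m_1,\dots,\mathsf m_s$. For each positive vector $y$ and word $w\in\{\mathsf a,\mathsf b\}^t$, there will be a rule $R_{y,w}$ with head $p(X_0,Z,G_0,\dots,G_s)$. Its body has the following parts, in which all paths and cycles are directed.

- The *spine* is a path $X_0,\dots,X_t$ whose edges spell $w$.
- The *hubs* are $G_0,\dots,G_s$. Every hub, and every $X_i$ with $i<t$, has an $\mathsf a$-edge and a $\mathsf b$-edge to every hub. Hub $G_j$ also has an $\mathsf e_{j'}$-loop for each $j'\ne j$, and every mark $\mathsf m_{j'}$ with $j'\ne j$.
- *Key* 0 is an $\mathsf e_0$-path of length $y_1$ from $X_t$. For $j\ge1$, key $j$ is an $\mathsf e_j$-path of length $\mu_j(y)$ from $X_t$, whose last vertex is marked $\mathsf m_j$.
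- *Lock* 0 is an $\mathsf e_0$-path of length $t$ from $G_0$ to $Z$.
- If condition $j$ is a divisibility, lock $j$ is an $\mathsf e_j$-cycle of length $\lambda_j(y)$ through $G_j$, with every vertex except $G_j$ marked $\mathsf m_j$. Otherwise it consists of two $\mathsf e_j$-cycles, of lengths $\lambda_j(y)$ and $\lambda_j(y)+1$, meeting at $G_j$, with only $G_j$ marked $\mathsf m_j$.

Say that key $j$ *fits* if it maps into lock $j$ with $X_t$ sent to $G_j$. Key 0 fits exactly when $y_1\le t$. For $j\ge1$, key $j$ fits exactly when $y$ violates condition $j$.

*The theory.* For each $\sigma\in\{\mathsf a,\mathsf b\}$, include the clause

$$p(X,Z,\bar G)\leftarrow\sigma(X,X')\wedge\mathsf e_0(Z',Z)\wedge p(X',Z',\bar G)\wedge\bigwedge_j\big(\mathsf a(X,G_j)\wedge\mathsf b(X,G_j)\big).$$

The base clause has head $p(X,G_0,\bar G)$. Its body contains the fixed literals on the hubs, the marks at the ends of the keys, and one literal $q_1(\bar U,\bar V)$. Here $(U_h,V_h)$ runs over the pairs of endpoints of the keys and the lock cycles.

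Write the length of the $h$th of these paths as $c_{h0}+\sum_ic_{hi}(y_i-1)$, where $c_{h0}\ge1$. For $i\le r$, the predicate $q_i$ has two clauses. One extends each path $h$ by $c_{hi}$ edges from $U_h$, and calls $q_i$ with the new starting points. The other calls $q_{i+1}$ with unchanged arguments. The single clause for $q_{r+1}$ joins each $U_h$ to $V_h$ by $c_{h0}$ edges. New vertices on divisibility cycles are marked as they are introduced.

The rules for $p$ are exactly the $R_{y,w}$, and $R_{y,w}$ has size $t+2+\sum y_i$. Each $q_i$ has at most $n^r$ rules of size at most $n$.

*Property (i).* Suppose $t\ge1$ and some key $j$ fits. Send $X_1,\dots,X_t$ to $G_j$, send key $j$ into its lock, and send the other keys onto the loops at $G_j$. Fix all other variables. This maps the body of $R_{y,w}$ into that of $R_{y,w'}$ for every $w'$ of length $t$, and it fixes the head. So these $2^t$ rules are equivalent.

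If no key fits, then $y$ is a solution and $t<y_1$. For rules of size at most $n$ this gives $2^t\le2^{f(n)}$. There are at most $n^{r+1}$ pairs $(y,t)$, which proves (i).

*Property (ii).* Take a solution with entries at most $n$ and $y_1=f(n)$, and put $t=y_1-1$. Then no key fits. Form $x_i$ from the head and body of $R_{y,\mathsf a^t}$ by adding a $\mathsf b$-edge at every step of the spine except the $i$th. These instances and the rules $R_{y,w}$ with $|w|=t$ have size $O(n)$.

If $w_i=\mathsf a$, the identity substitution shows that $R_{y,w}$ covers $x_i$. If $w_i=\mathsf b$, a covering substitution must take the spine into the hubs by step $i$, and no $\mathsf a$- or $\mathsf b$-edge leaves the hubs. So $X_t$ goes to some $G_j$. The $\mathsf e_j$-walks from $G_j$ stay in lock $j$, so key $j$ would fit, a contradiction. Thus $R_{y,w}$ covers $x_i$ exactly when $w_i=\mathsf a$, which proves (ii).

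*Part 1.* Given a system, let $y_1$ be a new, unconstrained unknown. If the system has no solution, then $f=0$, and MIA-EBL runs in polynomial time by (i) and theorem 2. If it has a solution, then $f(n)=n$ for large $n$, and $d(n)=\Omega(n)$ by (ii). A set as in the statement would therefore let us enumerate the unsolvable systems. The solvable systems are enumerable as well, so this contradicts the undecidability of Hilbert's tenth problem (see Jones & Matijasevič, 1991).

*Part 2.* Use the system

$$y_1=u^a,\qquad x^2-\big((u+2)^2-1\big)v^2=1,\qquad v+1=h(u+1).$$

The positive solutions of this Pell equation have $v=v_j$ for $j\ge1$, where $v_0=0$, $v_1=1$ and $v_{j+1}=2(u+2)v_j-v_{j-1}$ (see the same reference). By induction,

$$v_j\equiv j\pmod{u+1},\qquad(2u+3)^{j-1}\le v_j\le(2u+4)^{j-1}.$$

The third equation therefore forces $j\ge u$, and is solvable with $j=u$. So the smallest solution with a given $u$ has largest entry $2^{\Theta(u\log u)}$, even after lemma 2 is applied. Hence $f(n)=\Theta((\log n/\log\log n)^a)$.

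Property (i) gives $d(n)\le f(n)+O(\log n)$, and (ii) gives the matching lower bound. This dimension is polylogarithmic but is not $O(\log^2n)$. Theorem 1 and the remark following theorem 3 complete the proof. ■

### 5.5. *Summary of results*

To summarize, under the stated assumptions, incremental learning, batch prediction, learning a short logical theory and statistical learning are feasible for exactly the same theories: those of polylogarithmic explanation dimension. These theories cannot be recognized by any algorithm. MIA-EBL is feasible on all of them without having to recognize them.

## 6. Related work

The closest positive result is Cohen's (1994), from which MIA-EBL takes its size-dependent weights. Maass and Warmuth (1998) ran WINNOW over exponentially many geometric features by grouping those that the examples have not separated. Khardon et al. (2005) showed that simulating WINNOW over all monotone conjunctions is hard. Blumer et al. (1989) combined Sauer's lemma with greedy covering to learn unions from a class of finite VC dimension, given an algorithm for finding consistent members of the class.

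Building expressions bottom-up while merging those that agree on the examples is standard in program synthesis (Albarghouthi et al., 2013; Udupa et al., 2013). Krogmeier and Madhusudan (2022) use related tree automata for finite-variable logics, and Drews et al. (2019) use Sauer's lemma to bound the work of a synthesizer. Theorem 2 combines these ideas. Its significance comes from the converse, which shows that on no theory does another method succeed where this one is infeasible.

Earlier negative results concern particular languages: families of recursive programs (Cohen, 1995), path-shaped clauses and classes containing them (Cohen, 1996; ten Cate et al., 2024), and DNF (Alekhnovich et al., 2008; Daniely & Vardi, 2021). Claim 3 of lemma 1 is modeled on Daniely and Vardi's encoding of Goldreich's function as a DNF formula. The product property in claim 1 is classical, and underlies Plotkin's (1970) least general generalization. The new step is to combine it with an arbitrary shattered set, which transfers hardness to *every* theory of large dimension, whatever the shape of its rules.

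Dalmau (1999) proved a learning dichotomy in a different setting, that of quantified formulas over a fixed Boolean basis. Tiwari et al. (2026) learn over semantically distinct programs for two specific recursive templates. Gaifman et al. (1993) proved that boundedness of Datalog programs is undecidable. Theorem 6 concerns a different property, since easy theories may be unbounded and even the logically redundant rules of a theory are possible targets. We know of no earlier classification that covers all function-free theories.

## 7. Conclusions

This article has examined the requirement, shared by A-EBL and IA-EBL, that all explanations of an example be generated. The requirement is unnecessary. What governs the difficulty of specializing a function-free theory is how many instances its single rules can classify independently. When this number is polylogarithmic, a variant of IA-EBL learns with linearly many mistakes in quasi-polynomial time. When it is not, and assumption 2 holds, no learner is feasible. At this time scale, theory specialization thus has no gap between batch and incremental learning of the kind found by Blum (1994).

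The classification has limits. It does not identify the theories that can be specialized in exactly polynomial time. Its lower bounds use Cohen's requirement that the sample size not grow with instance size. They also use closure under products, which may fail when the operational predicates have one fixed interpretation. Finally, the time bound for MIA-EBL depends on the dimension of all defined predicates, even if examples are given for only one.²

## Notes

1. MIA-EBL stores its mistakes, so its time depends on the largest instance seen so far, rather than on the current instance alone. The lower bounds still hold if sample sizes and mistake bounds may grow polynomially in $\log N$, since $\log N=O(k^2)$ in section 5.3.
2. If instances and $d$ are restricted to one goal predicate, all three lower bounds hold unchanged. So does the bound on statistical queries, using one representative for each pattern of coverage on the unlabeled sample.

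## References

Albarghouthi, A., Gulwani, S., & Kincaid, Z. (2013). Recursive program synthesis. In *Computer Aided Verification*.

Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A., & Pitassi, T. (2008). The complexity of properly learning simple concept classes. *Journal of Computer and System Sciences, 74(1)*.

Applebaum, B., & Lovett, S. (2016). Algebraic attacks against random local functions and their countermeasures. In *Symposium on Theory of Computing*.

Applebaum, B., & Raykov, P. (2016). Fast pseudorandom functions based on expander graphs. ECCC Report TR16-082.

Blum, A. (1994). Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing, 23(5)*.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM, 36(4)*.

Cohen, W.W. (1992). Abductive explanation-based learning: A solution to the multiple inconsistent explanation problem. *Machine Learning, 8(2)*.

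Cohen, W.W. (1994). Incremental abductive EBL. *Machine Learning, 15*, 5–24.

Cohen, W.W. (1995). Pac-learning recursive logic programs: Negative results. *Journal of Artificial Intelligence Research, 2*.

Cohen, W.W. (1996). The dual DFA learning problem: Hardness results for programming by demonstration and learning first-order representations. In *Conference on Computational Learning Theory*.

Dalmau, V. (1999). A dichotomy theorem for learning quantified Boolean formulas. *Machine Learning, 35(3)*.

Daniely, A., & Vardi, G. (2021). From local pseudorandom generators to hardness of learning. In *Conference on Learning Theory*.

Drews, S., Albarghouthi, A., & D'Antoni, L. (2019). Efficient synthesis with probabilistic constraints. In *Computer Aided Verification*.

Feige, U., & Kilian, J. (1998). Zero knowledge and the chromatic number. *Journal of Computer and System Sciences, 57(2)*.

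Feldman, V., Perkins, W., & Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing, 47(4)*.

Gaifman, H., Mairson, H., Sagiv, Y., & Vardi, M. (1993). Undecidable optimization problems for database logic programs. *Journal of the ACM, 40(3)*.

Goldreich, O. (2000). Candidate one-way functions based on expander graphs. ECCC Report TR00-090.

Jones, J.P., & Matijasevič, Y.V. (1991). Proof of recursive unsolvability of Hilbert's tenth problem. *American Mathematical Monthly, 98(8)*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM, 45(6)*.

Khardon, R., Roth, D., & Servedio, R. (2005). Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research, 24*.

Krogmeier, P., & Madhusudan, P. (2022). Learning formulas in finite variable logics. *Proceedings of the ACM on Programming Languages, 6(POPL)*.

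Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2(4)*.

Maass, W., & Warmuth, M. (1998). Efficient learning with virtual threshold gates. *Information and Computation, 141(1)*.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

Plotkin, G. (1970). A note on inductive generalization. *Machine Intelligence, 5*.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A, 13(1)*.

ten Cate, B., Funk, M., Jung, J.C., & Lutz, C. (2024). On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters, 183*.

Tiwari, A., Gray, A.G., Lenchner, J., Rubin, S., Feamster, N., & Szpankowski, W. (2026). Optimal learning of logical semantics from data. arXiv:2611.41815.

Udupa, A., Raghavan, A., Deshmukh, J., Mador-Haim, S., Martin, M., & Alur, R. (2013). TRANSIT: Specifying protocols with concolic snippets. In *Programming Language Design and Implementation*.

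Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing, 3*.
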